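# Equilibrium approximation is undecidable in two-move games with continuous actions and noiseless linear observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for zero-sum games with continuous actions represent strategies by discretizations, learned mixtures of Gaussians, or neural samplers. We show that all of these can fail when actions are observed through noiseless linear sensors. In our games, one player picks a fixed number of bounded reals and bits. A hidden coin decides which of two rational affine images of this action a randomly chosen sensor reports, and the other player guesses the coin. It is undecidable whether the guesser can be held to 50% or can guarantee 99%. Moreover, one such game has an exact equilibrium at 50%, yet the guesser achieves 99% against every mixture of Gaussians and against every strategy that an algorithm can sample. With a smaller constant gap, two sensors suffice for both results. With one sensor, or with Gaussian sensor noise, finite mixtures approximate optimal play and the value is computable.

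## 1 Introduction

Finite two-player zero-sum games with perfect recall can be solved by linear programming (Koller & Megiddo, 1992), so the main obstacle in such games is their size. Many adversarial situations are not finite, however. A robot, an athlete, or a trader chooses real numbers, and the opponent sees only some measurement of that choice.

Algorithms for these games start by choosing a representation of mixed strategies. They fix a grid (Kroer & Sandholm, 2015), grow a population of best responses (Lanctot et al., 2017), or pass noise through a neural network (Martin & Sandholm, 2023). Kubíček, Lisý, and Sandholm (2026) recently proposed Magnetic Mixture Policy Optimization (MMPO), which learns a mixture of $K$ Gaussians at each decision of a sequential game with continuous or mixed discrete and continuous actions. Their equilibrium guarantee covers one Gaussian in a convex-concave one-shot game. Elsewhere, $K$ is a capacity parameter. This raises the question of how large $K$ must be, and whether a large enough $K$ always exists.

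In one-shot games with compact action sets and continuous payoffs it does, because moving every action slightly changes the payoff only slightly. In a sequential game an action also carries information, and a slight change may reveal what the original action concealed.

In this work, we show that this effect makes the general problem unsolvable. We use games with one move per player, finitely many chance outcomes, payoffs $\pm1$, and noiseless affine observations with rational coefficients. Their value always exists, but no algorithm approximates it, even in fixed dimension (Theorem 3). One of them has an exact equilibrium, although all mixtures of Gaussians, all piecewise analytic neural samplers, and all algorithmically samplable strategies are almost maximally exploitable in it (Theorem 4). The first player's action consists of reals and bits. If chance deals the bits as a private card, the action is purely continuous and the results still hold.

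The main tool is a finite set of linear sensors that forces every nearly optimal strategy to put most of its mass *exactly* on a Cantor set (Theorem 1). Each real number then carries infinitely many reliable digits, and finitely many linear equations can check an infinite computation.

We also locate two boundaries of the result. It holds with two sensors but fails with one (Theorem 5). Sensor noise restores computability, although the required number of Gaussians can diverge as the noise vanishes (Theorem 6). Our games are constructed for these proofs and have large constant dimension. They give no lower bound for games with publicly observed actions, such as poker.

## 2 Background

A *guessing game* has an action space $\mathcal A=[-1,1]^d\times\{\pm1\}^p$ and $m$ *sensors*. Sensor $j$ is a pair of affine maps $L_j^+,L_j^-:\mathbb R^{d+p}\to\mathbb R^k$ with rational coefficients. We say that it *compares* $L_j^+a$ with $L_j^-a$, and we pad shorter outputs with zeros. The game proceeds as follows.

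1. Player 1 privately chooses $a\in\mathcal A$.
2. Chance draws $j\in\{1,\dots,m\}$ and a coin $s\in\{\pm1\}$, uniformly and independently.
3. Player 2 observes $(j,L_j^sa)$ and guesses $s$. Player 1 receives $-1$ if the guess is correct and $+1$ otherwise.

A strategy of Player 1 is a Borel probability measure $\pi$ on $\mathcal A$. A strategy of Player 2 is a tuple $g$ of Borel functions $g_j:\mathbb R^k\to[-1,1]$, which give the expected guess. Against action $a$, Player 2 earns

$$\Psi_g(a)=\frac1{2m}\sum_{j=1}^m\big(g_j(L_j^+a)-g_j(L_j^-a)\big).$$

The *leak of sensor $j$* is the total variation distance $\varepsilon_j\in[0,1]$ between the laws of $L_j^+a$ and $L_j^-a$ under $\pi$. A best response to $\pi$ earns

$$\Delta(\pi)=\frac1m\sum_{j=1}^m\varepsilon_j,$$

so it guesses correctly with probability $(1+\Delta(\pi))/2$. Let $\Delta^*=\min_\pi\Delta(\pi)$. The minimum is attained, and the value of the game is $-\Delta^*$ (Lemma 7). If $\Delta^*=0$, an optimal $\pi$ and $g=0$ form an exact Nash equilibrium. In that case every profile $(\pi,g)$ has exploitability at least $\Delta(\pi)$.

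We consider two classes of strategies for Player 1.

A strategy is *regular* if the law of each real coordinate is the sum of a discrete measure and an absolutely continuous measure. This class contains all finitely supported strategies. It contains all *mixtures of Gaussians*, in which each component fixes the bits and draws the reals from a Gaussian clipped to the cube. The means and covariances are arbitrary, and the covariances may be singular. It also contains piecewise real-analytic functions of Gaussian or uniform noise, such as ReLU or tanh networks. This is because a nonconstant analytic function on a connected open set has nonzero gradient almost everywhere.

A strategy is *samplable* if an algorithm reading a stream of fair coins can almost surely output, to every requested precision, one action with that law. Samplable strategies may be fractal, and regular strategies may have noncomputable parameters, so neither class contains the other.

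## 3 Guessing games that simulate a computation

The construction has two parts. The first forces real numbers to encode infinite sequences of digits. The second uses linear equations to check that these digits describe a computation that never halts.

### 3.1 Shift test

Fix a large integer $b$. A *track* is a point of $B=[-1,1]^3$. We encode a sequence $x=(x_1,x_2,\dots)$ of signs as the track

$$E(x)=\big(E_1(x),E_2(x),E_3(x)\big),\qquad E_r(x)=2\sum_{i\ge1}x_i\,b^{-ri}.$$

The image of $E$ is a Cantor set $C$. A random track is *uniform* if it encodes independent fair signs. With $\Lambda=\operatorname{diag}(b^{-1},b^{-2},b^{-3})$ and $\mathbf 1=(1,1,1)$, the map

$$\varphi_s(u)=\Lambda(u+2s\mathbf 1)$$

prepends the digit $s$. Its inverse $\varphi_s^{-1}(u)=\Lambda^{-1}u-2s\mathbf 1$ is linear in $(u,s)$.

A natural test for membership in $C$ compares a track with the same track after its first digit is removed. This test is too weak. A player can use valid digits up to a random depth between $1$ and $N$ and leak only $O(1/N)$. We therefore use several linearly related tracks, so that an error in one must also appear in others.

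Let $F$ be the set of vectors in $\{\pm1\}^{12}$ with sum zero. For every $f\in F$, Player 1 chooses a track $u_f$ and a bit $s_f$. The family $u$ is *linear* if there is a matrix $P\in\mathbb R^{3\times12}$ with $u_f=Pf$ for all $f\in F$. This condition is a finite system of rational linear equations in $u$. For each ordered pair of orthogonal vectors $f,h\in F$, a *shift sensor* compares

$$(u_f,\;u_h)\quad\text{with}\quad(\varphi_{s_f}^{-1}(u_f),\;u_h).$$

We denote its leak by $\varepsilon_{fh}$.

**Theorem 1.** *There is a constant $b_0\ge3$ such that the following holds for every integer $b\ge b_0$.*

*(a) There is a distribution of $(u_f,s_f)_{f\in F}$ under which $u$ is linear, every $u_f$ is uniform, and every shift sensor has leak zero.*

*(b) Under every distribution,*

$$\Pr[\,u\text{ is linear and some }u_f\notin C\,]\le2\sum_{f\perp h}\varepsilon_{fh}.$$

The bound does not depend on how deep the first invalid digit lies. A shift sensor moves the first error of one track and leaves that of the other in place. Its leak is therefore small only if these two errors rarely lie within one position of each other. Linearity, on the other hand, forces the first errors of *some* orthogonal pair to lie that close.

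### 3.2 Digit equations

Fix disjoint computably enumerable sets $W_0,W_1$ that are computably inseparable. This means that no computable binary sequence $Z$ *separates* them, in the sense that $Z_e=0$ on $W_0$ and $Z_e=1$ on $W_1$. The standard example takes $W_c$ to be the set of $e$ such that machine $e$ outputs $c$ on input $e$.

Fix a Turing machine $U$ that receives an integer $n\ge0$ and an infinite read-only binary sequence $Z$.

- For $n\ge1$, it ignores $Z$ and simulates the $n$-th Turing machine on the empty input.
- For $n=0$, it enumerates $W_0$ and $W_1$ and halts when it finds that $Z$ does not separate them.

**Proposition 2.** *There are integers $T$ and $b\ge b_0$ and a computable sequence of rational linear systems $\mathcal S_0,\mathcal S_1,\dots$ in tracks $t_1,\dots,t_T$, which differ in a single coefficient, such that the following holds.*

*(a) If $U$ runs forever on $(n,Z)$ for some $Z$, then $\mathcal S_n$ has a random solution in which each track is uniform.*

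*(b) There is an algorithm that, given arbitrarily precise approximations of any solution of $\mathcal S_n$ in $C^T$, computes a sequence $Z$ such that $U$ runs forever on $(n,Z)$.*

Digit position $2^\alpha3^\beta$ stores tape cell $\alpha$ at time $\beta$. A track carries the same digits in bases $b$, $b^2$, and $b^3$, so linear equations can relate positions $i$, $2i$, and $3i$. Random sign masks make each individual track uniform.

### 3.3 Combined game

In the *base game* $H_n$, Player 1 chooses the tracks $t_1,\dots,t_T$, the tracks $u_f$, and the bits $s_f$. Fix any $f_*\in F$. The game has three kinds of sensors.

- One *equation sensor* compares the zero vector with the vector of residuals of $\mathcal S_n$ and of the equations saying that $u$ is linear.
- For each $l\le T$, a *copy sensor* compares $t_l$ with $u_{f_*}$.
- The *shift sensors* are those of Section 3.1.

Playing a fixed number of copies of $H_n$ with one common coin gives the main results.

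**Theorem 3.** *For every $\eta\in(0,1)$, there is a computable sequence of guessing games $G_0,G_1,\dots$, all with the same $d,p,m,k$, such that for $n\ge1$:*

- *if the $n$-th Turing machine does not halt, then $\Delta^*(G_n)=0$;*
- *if it halts, then $\Delta^*(G_n)\ge1-\eta$.*

*Distinguishing these two cases among guessing games is coRE-complete, that is, equivalent to non-halting. The same holds for a sequence with $m=2$ if $1-\eta$ is replaced by an absolute constant $c>0$.*

**Theorem 4.** *The game $G_0$ has $\Delta^*=0$ and hence an exact Nash equilibrium. Every regular strategy and every samplable strategy $\pi$ in it has $\Delta(\pi)\ge1-\eta$. For the sequence with two sensors, the bound is $\Delta(\pi)\ge c$.*

Theorem 4 is independent of the training method. It applies to every number of Gaussians, every variance floor including zero, and every choice of weights and means.

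**Purely continuous actions.** In the optimal strategies that we construct, the bits have a rational distribution that does not depend on $n$. Chance can therefore deal the bits to Player 1 as a private card, after which Player 1 chooses only a point of $[-1,1]^d$. Our lower bounds hold for every joint law of bits and reals, and Lemma 7 applies unchanged to the compact convex set of laws with the given marginal on bits. Both theorems thus hold in this variant.

The proofs of all results are in Appendix A.

## 4 Solvable cases

### 4.1 One sensor

The number of sensors in Theorems 3 and 4 cannot be reduced below two.

**Theorem 5.** *In a guessing game with $m=1$, for every rational $\varepsilon>0$, one can compute a mixture $\pi$ of at most $\lceil1/\varepsilon\rceil$ pure actions with $\Delta(\pi)\le\Delta^*+\varepsilon$. In particular, the value is computable to any accuracy.*

### 4.2 Noisy sensors

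Suppose that Player 2 observes $L_j^sa$ with added $\mathcal N(0,\tau^2I)$ noise. Write $\Delta_\tau$ and $\Delta_\tau^*$ for the resulting quantities, and let $L>0$ bound the Euclidean Lipschitz constants of all $L_j^\pm$.

**Theorem 6.**

*(a) For every guessing game and all rational $\tau,\varepsilon>0$, some mixture of at most $2^p\lceil2\sqrt d\,L/(\varepsilon\tau)\rceil^d$ Gaussians has $\Delta_\tau\le\Delta_\tau^*+\varepsilon$. The number $\Delta_\tau^*$ is computable to any accuracy.*

*(b) We have $\Delta_\tau^*\le\Delta^*$, and $\Delta_\tau^*\to\Delta^*$ as $\tau\to0$. However, no algorithm finds, for every guessing game, a rational $\tau>0$ with $\Delta_\tau^*\ge\Delta^*-\frac12$.*

*(c) In the game $G_0$ with gap $1-\eta$, we have $\Delta_\tau^*=0$ for all $\tau$. For every $K$ there is $\tau_K>0$ such that every mixture of $K$ Gaussians has $\Delta_\tau\ge1-2\eta$ whenever $\tau\le\tau_K$.*

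Undecidability thus requires noiseless observations, while the failure of any fixed number of Gaussians persists under small noise.

## 5 Related Work

*Action abstraction and learned mixtures.* Kroer and Sandholm (2015) bound the error of discretization under Lipschitz conditions in their model of extensive-form games. Kubíček et al. (2026) learn the discretization and study the effect of the number of components experimentally. Randomized policy networks avoid a fixed number of components (Martin & Sandholm, 2023). Theorem 4 shows that none of these representations admits an approximation guarantee for all games with linear observations. Gross constructed a one-shot game whose unique optimal strategy is the Cantor distribution (see Karlin, 1959). Its payoff is continuous, so finite mixtures still approximate optimal play there.

*Information in infinite games.* It is known that continuous actions can make information discontinuous and finite approximations misleading (Myerson & Reny, 2020). Greinecker et al. (2026) study a class of games that excludes such discontinuities. Simon and Tomkowicz (2017) use a paradoxical information structure to build a Bayesian game without measurable approximate equilibria. Their state space is a Cantor set given in the rules. Our games have finite chance moves and always have a value, and the Cantor set arises from optimal play.

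*Undecidable games.* Earlier noncomputability results use unbounded integer actions (Rabin, 1957) or an unbounded horizon (Madani et al., 2003). Conditioning is noncomputable for some computable distributions on infinite spaces (Ackerman et al., 2011). The closest results in form are the undecidability of entangled games (Ji et al., 2020) and of subgroup tests (Bowen et al., 2024a,b). There, too, a finite test separates infinite strategies from all finite approximations. Those tests are cooperative, and we use none of their machinery.

*Computation in digits.* Several of our ingredients are classical. Jones and Matijasevič (1984) store computations in the digits of numbers. Fornasiero et al. (2017) show that linear arithmetic becomes extremely expressive when two suitable Cantor sets are given as predicates. Local constraints with only noncomputable solutions go back to Hanf (1974) and Myers (1974). Jockusch and Soare (1972) proved that random coins do not help to separate inseparable sets, and Lemma 11 repeats their argument. Lemma 8 resembles the obstruction of Kochen and Specker (1967). To our knowledge, the new ingredient is Theorem 1, which enforces the Cantor predicate with finitely many linear sensors and a constant gap.

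## 6 Conclusion

We have shown that adding components to a mixture does not always bring it closer to equilibrium in sequential zero-sum games with continuous actions. With two noiseless linear sensors, approximating the value is undecidable, and an equilibrium may lie beyond every Gaussian mixture and every sampling algorithm. A general guarantee for methods such as MMPO therefore needs an assumption that excludes these games. Sensor noise is one such assumption for guessing games. The smallest dimension at which undecidability occurs, and the rate at which the required number of components grows as the noise vanishes, remain open.

## Appendix A: Proofs

**Fact 1** (Fan, 1953). Let $P$ be a compact convex subset of a Hausdorff topological vector space, and let $Q$ be convex. If $\Phi:P\times Q\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_P\inf_Q\Phi=\inf_Q\max_P\Phi$.

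**Fact 2.** If $c_i$ are integers with $|c_i|\le b-2$ and $\sum_{i\ge1}c_ib^{-i}=0$, then all $c_i$ are zero. Indeed, a first nonzero term at position $i$ has absolute value at least $b^{-i}$, while the later terms sum to at most $\frac{b-2}{b-1}b^{-i}$ in absolute value.

**Lemma 7.** *Every guessing game has value $-\Delta^*$, and Player 1 has an optimal strategy. The set of games with $\Delta^*>0$ is computably enumerable.*

*Proof.* Total variation distance between Borel measures on $\mathbb R^k$ can be computed with bounded Lipschitz test functions. Hence $\Delta(\pi)=\sup_g\int\Psi_g\,d\pi$, where $g$ ranges over Lipschitz strategies. The strategies $\pi$ form a weakly compact convex set, so Fact 1 gives

$$\min_\pi\Delta(\pi)=\sup_{g\text{ Lipschitz}}\ \min_\pi\int\Psi_g\,d\pi.\tag{1}$$

This proves the first statement. By uniform approximation on the compact ranges of the sensors, we may restrict $g$ in (1) to rational polynomials clipped to $[-1,1]$. For each such $g$, the inner minimum is computable to any accuracy by a grid search over actions. Enumerating these $g$ eventually certifies $\Delta^*>0$ whenever it holds. ∎

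### A.1 Shift test

**Lemma 8.** *Let $\ell$ be a linear functional on $\mathbb R^{12}$. Call $f\in F$ bad if $\ell(f)\notin\{\pm1\}$. If some vector is bad, then two orthogonal vectors are bad.*

*Proof.* For a six-element set $S\subset\{1,\dots,12\}$, let $f_S\in F$ equal $+1$ exactly on $S$. Then $\langle f_S,f_{S'}\rangle=4|S\cap S'|-12$. On $F$ we can write $\ell(f)=\langle v,f\rangle$ with $\sum_\omega v_\omega=0$. Thus $\ell(f_S)=2v(S)$, where $v(S)=\sum_{\omega\in S}v_\omega$.

Suppose that $f_S$ is bad and that no two orthogonal vectors are bad. Then all three-element sets $A\subset S$ and $A'\subset S^c$ satisfy

$$v(A)+v(A')\in\{\pm\tfrac12\}.$$

Both values occur, as we see by taking complements. If $v$ were nonconstant on both $S$ and $S^c$, each summand would take at least two values, and the sum at least three. Since $f_{S^c}=-f_S$ is also bad, we may assume that $v$ is constant on $S^c$. Then $v(A)$ takes exactly two values, which differ by $1$.

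Exchanging one element of $A$ shows that any two values of $v$ on $S$ differ by $0$ or $1$. So $v$ takes exactly two values on $S$. If both occurred at least twice, exchanging two elements would change $v(A)$ by $2$. Hence one of the values occurs at a single point $\omega_0\in S$. It follows that there are $\sigma\in\{\pm1\}$ and $\gamma\in\mathbb R$ with

$$\ell(f)=\sigma f(\omega_0)+\gamma\langle f,f_S\rangle\qquad\text{for all }f\in F.$$

Since $f_S$ is bad, $\gamma\ne0$.

Relabel the coordinates so that $S=\{1,\dots,6\}$, with $\omega_0=1$ if $\sigma\gamma>0$ and $\omega_0=6$ otherwise. Let

$$S_1=\{1,2,3,4,7,8\},\qquad S_2=\{1,2,3,5,9,10\}.$$

For $i=1,2$ we have $\langle f_{S_i},f_S\rangle=4$ and $\sigma f_{S_i}(\omega_0)=\operatorname{sign}\gamma$. Therefore $|\ell(f_{S_i})|=1+4|\gamma|>1$. Both vectors are bad, and they are orthogonal because $|S_1\cap S_2|=3$. This is a contradiction. ∎

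Define $C_0=B$ and $C_{i+1}=\varphi_+(C_i)\cup\varphi_-(C_i)$. For $b\ge3$, the boxes $\varphi_\pm(B)$ are disjoint and lie in $[-3/b,3/b]^3\subseteq B$. The sets $C_i$ therefore decrease, and their intersection is $C$.

**Lemma 9.** *There is $b_0\ge3$ such that the following holds for $b\ge b_0$. Let $I\subseteq F$ contain no orthogonal pair, let $u:\mathbb R^{12}\to\mathbb R^3$ be linear, and let $i\ge0$. If $u(f)\in C_{i+1}$ for all $f\in F\setminus I$, then $u(f)\in C_i$ for all $f\in F$.*

*Proof.* By Lemma 8, a linear functional with values $\pm1$ on $F\setminus I$ has values $\pm1$ on all of $F$. If a functional $\ell_0$ vanishes on $F\setminus I$, we can apply this to $f\mapsto f(1)+\lambda\ell_0(f)$ for every real $\lambda$. It follows that $\ell_0$ vanishes on $F$. Hence $F$ lies in the span of $F\setminus I$.

There are finitely many sets $I$ and finitely many sign vectors. We can therefore choose $b_0\ge3$ so that, for every admissible $I$:

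1. each $f\in F$ is a linear combination of vectors in $F\setminus I$ whose coefficients have absolute sum at most $b_0/3$;
2. if $s\in\{\pm1\}^{F\setminus I}$ is within $3/(2b_0)$ in maximum norm of the restriction of a linear functional, then $s$ is itself such a restriction.

The second choice is possible because the restrictions form a closed subspace.

We now use induction on $i$. For $i=0$, we have $\|u(f)\|_\infty\le3/b$ outside $I$. Property 1 gives $u(f)\in B$ for all $f\in F$.

Let $i\ge1$. For $f\notin I$, write $u(f)=\varphi_{s(f)}(y_f)$ with $y_f\in C_i\subseteq C_1$. The first coordinate of this equation gives

$$\left|\tfrac b2u(f)_1-s(f)\right|\le\tfrac3{2b}.$$

By property 2, $s$ extends to a linear functional $\ell$. By Lemma 8, $\ell(f)=\pm1$ for all $f\in F$. The map $u'(f)=\Lambda^{-1}u(f)-2\ell(f)\mathbf 1$ is linear, and $u'(f)=y_f\in C_i$ for $f\in F\setminus I$. By induction, $u'(f)\in C_{i-1}$ for all $f\in F$. Therefore $u(f)=\varphi_{\ell(f)}(u'(f))\in C_i$ for all $f\in F$. ∎

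**Proof of Theorem 1.** (a) Draw $\omega_1,\omega_2,\dots$ independently and uniformly from $\{1,\dots,12\}$. Set

$$u_f=E\big(f(\omega_1),f(\omega_2),\dots\big),\qquad s_f=f(\omega_1).$$

This family is linear and each track is uniform. If $f\perp h$, then $(f(\omega_i),h(\omega_i))$ is uniform on $\{\pm1\}^2$. The two digit sequences are thus independent, and deleting the first digit of one preserves their joint law.

(b) For $y\in B$, let $\operatorname{dep}(y)=\sup\{i:y\in C_i\}$, which is infinite exactly on $C$. Set $\operatorname{dep}(y)=-1$ outside $B$. For $r\in\{0,1,2\}$, define the nested Borel sets

$$A_r=\{(y,y'):\ 0\le\operatorname{dep}(y')<\infty,\ \ \operatorname{dep}(y)\ge\operatorname{dep}(y')+r\}.$$

Fix $f\perp h$ and $r\in\{0,1\}$. If $(\varphi_{s_f}^{-1}(u_f),u_h)\in A_r$, then $(u_f,u_h)\in A_{r+1}$, because $\varphi_\pm(C_i)\subseteq C_{i+1}$. Hence

$$\Pr[(u_f,u_h)\in A_{r+1}]\ \ge\ \Pr[(\varphi_{s_f}^{-1}(u_f),u_h)\in A_r]\ \ge\ \Pr[(u_f,u_h)\in A_r]-\varepsilon_{fh}.$$

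Adding these inequalities for $r=0,1$ gives

$$\Pr[(u_f,u_h)\in A_0\setminus A_2]\le2\varepsilon_{fh}.\tag{2}$$

Now suppose that $u$ is linear and some $u_f\notin C$. Let $i=\min_f\operatorname{dep}(u_f)$, so that $0\le i<\infty$, and let $I=\{f:\operatorname{dep}(u_f)\le i+1\}$. All tracks outside $I$ lie in $C_{i+2}$. If $I$ had no orthogonal pair, Lemma 9 would put every track in $C_{i+1}$, contrary to the definition of $i$. So some orthogonal $f,h$ both have depth $i$ or $i+1$. In one of the two orders, $(u_f,u_h)\in A_0\setminus A_2$. Summing (2) over ordered pairs completes the proof. ∎

### A.2 Digit equations

**Lemma 10.** *There are a finite alphabet $\Sigma$, subsets $\Sigma_{\rm or},\Sigma_{\rm in}\subseteq\Sigma$, and a relation $\mathcal R\subseteq\Sigma^3$ with the following property. Call a sequence $(w_i)_{i\ge1}$ in $\Sigma$ an $n$-tableau if, for all $i$,*

$$(w_i,w_{2i},w_{3i})\in\mathcal R,\qquad w_i\in\Sigma_{\rm or}\iff i\le1,\qquad w_i\in\Sigma_{\rm in}\iff i\le2^n.$$

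*If $U$ runs forever on $(n,Z)$ for some $Z$, then an $n$-tableau exists. Conversely, such a $Z$ can be read from the positions $1,2,4,\dots$ of any $n$-tableau.*

*Proof.* We may assume that $U$ is deterministic, has one tape with cells $0,1,\dots$, and never moves left of cell $0$. Cell $\alpha$ contains a work symbol, the read-only bit $Z_\alpha$, and possibly the head with its state. Initially, the head is on cell $0$, cells $0,\dots,n$ have work symbol $1$, and all other work symbols are blank. The next content of a cell is a function $\Theta$ of its left neighbor, itself, and its right neighbor. The left neighbor of cell $0$ is a special symbol $\sharp$. Define $\Theta$ arbitrarily on triples with several heads.

A letter of $\Sigma$ has five fields. The field *cell* is a cell content without a halting state. The field *left* is a cell content or $\sharp$. The other three fields are the flags *origin*, *input*, and *bottom*. The first two flags define $\Sigma_{\rm or}$ and $\Sigma_{\rm in}$. A triple $(w,w',w'')$ belongs to $\mathcal R$ when all of the following hold.

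1. $\text{left}(w')=\text{cell}(w)$ and $\text{cell}(w'')=\Theta(\text{left}(w),\text{cell}(w),\text{cell}(w'))$.
2. If $\text{left}(w)=\sharp$, then $\text{left}(w'')=\sharp$.
3. If $w$ has the origin flag, then it has the bottom flag, $\text{left}(w)=\sharp$, and its cell has work symbol $1$ and the head in the start state.
4. If $w$ has the bottom flag, then so does $w'$, and the cell of $w'$ has no head. Its work symbol is $1$ if $w'$ has the input flag and blank otherwise.

In an $n$-tableau, rules 3 and 4 make the positions $2^\alpha$ an initial configuration for $(n,Z)$ with some $Z$. By rules 1 and 2 and induction on $\beta$, position $2^\alpha3^\beta$ contains cell $\alpha$ at time $\beta$. No letter has a halting state in its cell, so the run is infinite.

Conversely, write an infinite run on the positions $2^\alpha3^\beta$, with the bottom flag exactly at the powers of $2$. At all other positions, use one fixed headless blank content in both fields and no bottom flag. Set the origin and input flags as required. This is an $n$-tableau. ∎

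**Proof of Proposition 2.** We first describe three kinds of linear equations. We write $E_r(x)$ for the $r$-th coordinate of the track that encodes $x$. In each case, Fact 2 turns the equation into an equation on individual digits, provided that all tracks lie in $C$ and $b$ is large enough.

*Subsequences.* For $r\in\{2,3\}$, the equation

$$E_1(x)=\sum_{l=1}^rb^{\,r-l}E_r(y^l)\tag{3}$$

holds exactly when $y_i^l=x_{r(i-1)+l}$ for all $i$ and $l$. In particular, $y_i^r=x_{ri}$. If $x$ is uniform, so is each $y^l$.

*Markers.* For an integer $M\ge1$, the equation

$$E_1(x)-E_1(x')=2b^{-M}E_1(y)\tag{4}$$

holds exactly when $x_i=x_i'$ for $i\le M$ and $x_i=-x_i'=y_{i-M}$ for $i>M$. If $x$ is uniform, so is $y$.

*Symmetric relations.* Let $R\subseteq\{\pm1\}^q$ satisfy $R=-R$, and let $R_+=\{\rho\in R:\rho_1=1\}$. Given sequences $x^1,\dots,x^q$, introduce a sequence $z^\rho$ for each $\rho\in R_+$ and require

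$$\sum_{\rho\in R_+}\rho_l\big(E_1(x^1)+E_1(z^\rho)\big)=2E_1(x^l),\qquad l=1,\dots,q.\tag{5}$$

For $b\ge|R|+4$, this says that $\sum_\rho\rho_l(x_i^1+z_i^\rho)=2x_i^l$ for all $i$ and $l$. The case $l=1$ shows that exactly one $\rho$ has $z_i^\rho=x_i^1$. The other cases then give $(x_i^1,\dots,x_i^q)=x_i^1\rho\in R$.

Conversely, suppose that all tuples $(x_i^1,\dots,x_i^q)$ lie in $R$. Then (5) is solved by setting $z_i^\rho=x_i^1$ if the $i$-th tuple equals $x_i^1\rho$, and $z_i^\rho=-x_i^1$ otherwise. This is an odd function of the tuple. So if the tuples are independent over $i$, and each has a law invariant under negation, then every $z^\rho$ is uniform.

*The system.* Choose an injective code $\chi:\Sigma\to\{\pm1\}^q$ whose first coordinate is always $+1$, whose second is $+1$ exactly on $\Sigma_{\rm or}$, and whose third is $+1$ exactly on $\Sigma_{\rm in}$. We say that both $\chi(w)$ and $-\chi(w)$ *represent* $w$. A vector represents at most one letter.

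The system has five groups $X^1,X^2,X^3,Y^2,Y^3$ of $q$ tracks each, together with the auxiliary tracks needed in (3)–(5). Write $X_i^1\in\{\pm1\}^q$ for the vector of $i$-th digits of $X^1$, and similarly for the other groups. We impose four conditions.

1. By (5), the vectors $X_i^1,X_i^2,X_i^3$ represent the same letter $w_i$.
2. By (3), $Y_i^2=X_{2i}^2$ and $Y_i^3=X_{3i}^3$.
3. By (5), the vectors $X_i^1,Y_i^2,Y_i^3$ represent a triple in $\mathcal R$.
4. By (4), the first two tracks of $X^1$ agree exactly at positions $i\le1$, and its first and third tracks agree exactly at positions $i\le2^n$.

Both relations used in (5) are closed under negation and do not depend on $n$. We can therefore fix $T$ and $b\ge b_0$ once. Only the coefficient $2b^{-2^n}$ depends on $n$.

For (b), any solution in $C^T$ gives an $n$-tableau $w$ by conditions 1–4. The first digit of a point of $C$ is the sign of its first coordinate, whose absolute value is at least $1/b$. Applying $\varphi_s^{-1}$ and repeating computes every digit from approximations. Lemma 10 then gives $Z$.

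For (a), take an $n$-tableau $w$ and independent fair signs $\xi_i^r$ for $r\in\{1,2,3\}$ and $i\ge1$. Put $X_i^r=\xi_i^r\chi(w_i)$, and define the remaining tracks as above. Every track of every $X^r$ is uniform, and hence so are the tracks introduced by (3) and (4). The tuples in condition 1 depend only on $(\xi_i^1,\xi_i^2,\xi_i^3)$, and those in condition 3 only on $(\xi_i^1,\xi_{2i}^2,\xi_{3i}^3)$. In each case the tuples are independent over $i$, with laws invariant under negation. The tracks introduced by (5) are therefore uniform too. ∎

### A.3 Combined game

In this subsection, $m$ is the number of sensors of $H_n$. Let

$$\kappa=(2T+3)m,\qquad\delta=\frac1{\kappa(1+2\kappa)}.$$

Call a strategy $\pi$ of $H_n$ *exposed* if every probability measure $\nu\ll\pi$ has $\Delta(\nu)\ge\delta$.

**Lemma 11.**

*(a) If $U$ runs forever on $(n,Z)$ for some $Z$, then $\Delta^*(H_n)=0$. Otherwise, every strategy of $H_n$ is exposed.*

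*(b) In $H_0$, every regular strategy is exposed, and so is every finite average of samplable strategies.*

*Proof.* Call an action *valid* if it satisfies all equations of the equation sensor and all of its tracks lie in $C$. Let $V$ be the set of valid actions. We first show that every strategy $\nu$ satisfies

$$\nu(V^c)\le\kappa\,\Delta(\nu).\tag{6}$$

The leak of the equation sensor equals the probability that some equation fails. By Theorem 1(b), the probability $\beta$ that some equation fails or some $u_f\notin C$ is thus at most $2m\Delta(\nu)$. The probability that $t_l\notin C$ is at most $\beta$ plus the leak of the $l$-th copy sensor. Hence $\nu(V^c)\le(T+1)\beta+m\Delta(\nu)$, which gives (6). In particular, every strategy with $\pi(V)=0$ is exposed.

(a) If $U$ has an infinite run, combine the distributions from Theorem 1(a) and Proposition 2(a). All leaks are then zero. Otherwise, $V$ is empty by Proposition 2(b).

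(b) *Samplable strategies.* It suffices to show that each of them has $\pi(V)=0$. Suppose that $\pi(V)>0$. Composing the sampler with the algorithm of Proposition 2(b) gives an algorithm that computes a separating sequence $Z$ on a set of coin streams of positive measure. By the Lebesgue density theorem, this set has conditional probability greater than $3/4$ given some finite prefix of coins.

On input $e$, simulate the algorithm on all finite extensions of this prefix. Stop when one answer for $Z_e$ has appeared with conditional probability greater than $1/4$, and output that answer. The search terminates, because some answer has probability greater than $3/8$. For $e\in W_0\cup W_1$, the wrong answer has probability less than $1/4$ and is never output. We have computed a separating sequence, which is impossible.

*Regular strategies.* Any $\nu\ll\pi$ is regular if $\pi$ is. So suppose that a regular $\nu$ has $\Delta(\nu)<\delta$. Each coordinate projection of $C_i$ has Lebesgue measure at most $2(2/b)^i$, so the projections of $C$ are null. On $V$, each real coordinate therefore lies almost surely in the countable set of atoms of its marginal. Thus the restriction of $\nu$ to $V$ is discrete.

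By (6), some finite set $\{a_1,\dots,a_K\}\subseteq V$ has mass greater than $1-\kappa\delta$. Let $\nu'$ be $\nu$ conditioned on this set. It is within $\kappa\delta$ of $\nu$ in total variation, so

$$\Delta(\nu')<\delta+2\kappa\delta=1/\kappa.$$

Consider all tuples $(a_1',\dots,a_K')$ of actions in which $a_i'$ has the same bits as $a_i$, and

$$L_j^+a_i'=L_j^-a_l'\quad\text{whenever}\quad L_j^+a_i=L_j^-a_l.$$

These tuples form a nonempty polytope with rational data, which contains a rational point. Move the atoms of $\nu'$ to that point, keep their weights, and call the result $\nu''$.

The leak of sensor $j$ under $\nu'$ is the minimum of $\Pr[L_j^+a_i\ne L_j^-a_l]$ over couplings $(i,l)$ of two indices distributed according to the weights. Every matched pair remains matched after the move. Hence $\Delta(\nu'')\le\Delta(\nu')<1/\kappa$.

By (6), some atom of $\nu''$ is valid. This atom is rational, so Proposition 2(b) computes a separating sequence from it. This is again impossible. ∎

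**Lemma 12.** *For each $N$, one can construct a guessing game whose actions are $N$-tuples of actions of $H_n$, with the following properties. If $\Delta^*(H_n)=0$, it has $\Delta^*=0$. If the average of the $N$ marginals of a strategy $\pi$ is exposed, then $\Delta(\pi)\ge1-2e^{-N\delta^2/2}$.*

*Proof.* The new sensors are indexed by tuples $(j_r,c_r)_{r\le N}$, where $j_r$ is a sensor of $H_n$ and $c_r\in\{\pm1\}$. When the coin is $s$, the output is $(L_{j_r}^{sc_r}a_r)_{r\le N}$. Under independent copies of a strategy with zero leak, its law does not depend on $s$. This proves the first property.

Let $\bar\pi$ be the average marginal, and let $\lambda_j$ be the sum of its images under $L_j^+$ and $L_j^-$. Apply Fact 1 to $\int\Psi_g\,d\nu$. Here $g$ ranges over the product of the weak-\* compact unit balls of the spaces $L^\infty(\lambda_j)$, and $\nu$ ranges over probability measures with $\nu\ll\bar\pi$. The integral is weak-\* continuous in $g$, because the images of $\nu$ have densities with respect to $\lambda_j$.

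Since $\bar\pi$ is exposed, we obtain a Borel strategy $g$ with $\int\Psi_g\,d\nu\ge\delta$ for all such $\nu$. Thus $\Psi_g\ge\delta$ holds $\bar\pi$-almost everywhere. Under $\pi$, it follows that almost surely $\Psi_g(a_r)\ge\delta$ for every $r$.

Player 2 observes outputs $y_r$ and guesses the sign of $\sum_rc_r\,g_{j_r}(y_r)$. Given the action and $s$, the variables $sc_r\,g_{j_r}(y_r)$ are independent, lie in $[-1,1]$, and have means $\Psi_g(a_r)$. By Hoeffding's inequality, their sum is nonpositive with probability at most $e^{-N\delta^2/2}$. ∎

**Lemma 13.** *One can construct a guessing game with two sensors, whose action extends an action $a$ of $H_n$, with the following properties. If $\Delta^*(H_n)=0$, it has $\Delta^*=0$. If the $a$-marginal of a strategy $\pi$ is exposed, then $\Delta(\pi)\ge\delta/(16m)$.*

*Proof.* Scale the sensors of $H_n$ so that their outputs lie in $[-1,1]^k$. Add bits $e\in\{\pm1\}^m$ and vectors $y^+,y^-\in[-1,1]^k$ to the action, and consider the constraints

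$$\sum_j(1+e_j)=2,\qquad\|y^s-L_j^sa\|_\infty\le1-e_j\quad\text{for all }j,s.$$

They say that $e$ marks a single sensor $j$ and that $y^\pm=L_j^\pm a$. Each scalar inequality has the form $\psi\ge0$ with $\psi$ affine and at most $4$. We replace it by the equation $\psi=2(1+z)$ with a new coordinate $z\in[-1,1]$. Let $D$ be the vector of residuals of all these equations.

The first sensor compares $(a,e,D)$ with $(a,\operatorname{rot}(e),0)$, where $\operatorname{rot}$ is the cyclic shift. The second compares $(e,y^+)$ with $(e,y^-)$. If $a$ has zero leak, $j$ is uniform and independent of $a$, and $D=0$, then both leaks vanish.

Now let the two leaks of $\pi$ be $\varepsilon_1$ and $\varepsilon_2$. We may assume that $\varepsilon_1<1$. Since $\Pr[D\ne0]\le\varepsilon_1$, conditioning on $D=0$ increases each leak by at most $2\varepsilon_1$. Let $\nu$ be the conditional law of $a$. It is absolutely continuous with respect to the $a$-marginal of $\pi$, so $\Delta(\nu)\ge\delta$ in $H_n$.

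The conditional law of $(a,j)$ is within $3\varepsilon_1$ of its cyclic shift. It is therefore within $3m\varepsilon_1$ of the average of all its shifts, which is the product of $\nu$ and the uniform law. Under this product, the distance between the laws of $(j,L_j^+a)$ and $(j,L_j^-a)$ is exactly $\Delta(\nu)$. Hence

$$\delta\le\Delta(\nu)\le(\varepsilon_2+2\varepsilon_1)+6m\varepsilon_1\le8m(\varepsilon_1+\varepsilon_2)=16m\,\Delta(\pi).\qquad∎$$

**Proof of Theorems 3 and 4.** Choose $N$ with $2e^{-N\delta^2/2}\le\eta$, and let $G_n$ be the game of Lemma 12. For two sensors, use the game of Lemma 13 and $c=\delta/(16m)$. None of the dimensions or constants depends on $n$.

For $n\ge1$, the machine $U$ has an infinite run exactly when the $n$-th Turing machine does not halt. Lemma 11(a), with Lemma 12 or 13, gives both cases of Theorem 3 and hence coRE-hardness. Lemma 7 gives membership in coRE.

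For $n=0$, the indicator sequence of $W_1$ gives an infinite run, so $\Delta^*(G_0)=0$. Marginals of regular strategies, and finite averages of these marginals, are regular. Marginals of samplable strategies are samplable. Lemma 11(b), with Lemma 12 or 13, now gives Theorem 4. ∎

### A.4 Solvable cases

**Proof of Theorem 5.** A *chain* of length $N$ is a sequence of actions $a_1,\dots,a_N$ with $L^-a_i=L^+a_{i+1}$ for $i<N$. The uniform mixture over its entries has leak at most $1/N$. Chains of length $1$ always exist. For a given $N$, we can decide whether a chain exists, and find a rational one, by enumerating the bits and solving linear programs.

Let $K=\lceil1/\varepsilon\rceil$. If a chain of length $K$ exists, its mixture has leak at most $\varepsilon$.

Otherwise, let $N<K$ be the greatest length of a chain. Let $\theta(y)\in\{0,\dots,N\}$ be the greatest length of a chain with $L^+a_1=y$, or $0$ if there is none. The function $\theta$ is Borel, because its positive superlevel sets are compact. Prepending $a$ to a chain shows that $\theta(L^+a)\ge\theta(L^-a)+1$ for every $a$. Integrating this inequality gives $N\Delta(\pi)\ge1$ for every $\pi$. A longest chain is therefore exactly optimal. ∎

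**Proof of Theorem 6.** (a) By Pinsker's inequality, $\mathcal N(y,\tau^2I)$ and $\mathcal N(y',\tau^2I)$ are within $\|y-y'\|_2/(2\tau)$ in total variation. If two strategies can be coupled with $\mathbb E\|a-a'\|_2\le r$, their values of $\Delta_\tau$ therefore differ by at most $Lr/\tau$. In particular, $\Delta_\tau$ is weakly continuous and attains its minimum.

Put $r=\varepsilon\tau/L$ and start from an optimal strategy. Round each real coordinate to a grid of $\lceil2\sqrt d/r\rceil$ points, which moves the action by at most $r/2$. Then add Gaussian noise with standard deviation at most $r/(2\sqrt d)$ in each coordinate, and clip. The total expected displacement is at most $r$, which gives the required mixture.

To approximate $\Delta_\tau^*$, search a finite net of weight vectors on the grid. Each evaluation of $\Delta_\tau$ is a computable integral of differences of Gaussian densities.

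(b) Adding noise cannot increase total variation distance, so $\Delta_\tau^*\le\Delta^*$. For a fixed Lipschitz $g$, noise changes Player 2's expected payoff by $O(\tau)$, uniformly in $a$. Equation (1) then gives convergence.

Suppose that an algorithm found the stated $\tau$, and apply it to $G_n$ with $\eta=1/4$. Then $\Delta_\tau^*\ge1/4$ if the $n$-th machine halts, and $\Delta_\tau^*=0$ otherwise. Part (a) would decide the halting problem.

(c) The first claim follows from (b) and Theorem 4. Suppose that the second fails. Then there are $\tau_l\to0$ and mixtures $\pi_l$ of $K$ Gaussians with $\Delta_{\tau_l}(\pi_l)<1-2\eta$. Pass to a subsequence along which all weights converge, all clipped components converge weakly, and all coordinate means and variances converge in the extended reals. Let $\pi$ be the limiting strategy.

Each coordinate of each component converges either to a clipped, possibly degenerate Gaussian or to a measure on $\{\pm1\}$. Thus $\pi$ is regular. For every Lipschitz $g$,

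$$\int\Psi_g\,d\pi=\lim_l\int\Psi_g\,d\pi_l\le\liminf_l\Delta_{\tau_l}(\pi_l)\le1-2\eta.$$

Hence $\Delta(\pi)\le1-2\eta$, which contradicts Theorem 4. ∎
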